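\documentclass[12pt]{article}
\usepackage[a4paper, total={7in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Rc}{R_{\mathrm c}}
\newcommand{\Ren}{R_{\mathrm e}}
\newcommand{\Rd}{R_{\mathrm d}}
\newcommand{\Rh}{R_{\mathrm h}}
\newcommand{\Rs}{R_{\Sigma}}
\newcommand{\Tc}{T_{\mathrm c}}
\newcommand{\Te}{T_{\mathrm e}}
\newcommand{\Td}{T_{\mathrm d}}
\newcommand{\rc}{r_{\mathrm c}}
\newcommand{\ren}{r_{\mathrm e}}
\newcommand{\PP}{\mathsf P}
\newcommand{\snr}{\mathsf A}
\newcommand{\E}{\mathbb E}
\newcommand{\Reals}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}

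\begin{document}

\title{Message-Cognizant Assistance over Common and Private Links\\
for the Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of the memoryless Gaussian channel is determined when a helper
that knows the message and, noncausally, the noise has three rate-limited
links: one to both terminals, one to the encoder alone, and one to the decoder
alone. The rates are arbitrary, provided that some help reaches the encoder.
This extends the formula of Lapidoth, Wang, and Yan, which treats the first
link, and gives a closed form for the capacity with message-cognizant help to
the encoder only. The capacity with noiseless feedback is also found. It is
achievable with a message-oblivious helper, and it exceeds the capacity without
feedback exactly when the encoder's private link has positive rate. Finally,
when the power constraint must hold for every transmitted block, the exact
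error exponent is derived at all rates below capacity, and the exact
strong-converse exponent at all rates above it, with and without feedback.
\end{abstract}

\section{Introduction}\label{sec:intro}

A helper that describes the noise of a Gaussian channel at rate $\Rh$, without
knowing the message, raises the capacity from $\frac12\log(1+\snr)$ to
$\frac12\log(1+\snr)+\Rh$, where $\snr$ is the signal-to-noise ratio. It does
not matter whether the description goes to the decoder, to the encoder, or to
both \cite{BLM,LM}. Lapidoth, Wang, and Yan \cite{LWY} showed that a helper
that also knows the message, and whose description goes to both terminals,
does better: the capacity is then $\Rh+g(\snr,\Rh)$, where
\begin{equation}\label{eq:g}
 g(\snr,r)\triangleq\frac12\log\Bigl(1+\snr+2\sqrt{\snr(1-2^{-2r})}\Bigr),
\end{equation}
and feedback does not increase it. Their journal paper \cite{LWY25} adds
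discrete channels, the cutoff rate, and the listsize capacity, again for help
to both terminals.

Less is known when the decoder does not see the description. Khina and Merhav
\cite{KM} proved, for the channel of unlimited bandwidth, a lower bound showing
that message cognition can still be useful. To our knowledge the capacity has
not been determined. We determine it here, in a model that contains both
settings.

The channel output at time $k$ is
\begin{equation}
 Y_k=X_k+Z_k,
\end{equation}
where $\{Z_k\}$ are IID $\mathcal N(0,\sigma^2)$ with $\sigma^2>0$. Boldface
letters denote $n$-tuples, $Y^{k}=(Y_1,\dots,Y_k)$, $\xi^+=\max\{\xi,0\}$, and
$\log$ is to base two. In a rate-$R$ scheme of blocklength $n$, the message $M$
is uniform over a set $\M$ of size $\lceil 2^{nR}\rceil$ and independent of the
noise. The helper computes from $(M,\bZ)$ three descriptions:
\begin{itemize}
\item $\Tc$, taking at most $2^{n\Rc}$ values, is given to both terminals;
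\item $\Te$, taking at most $2^{n\Ren}$ values, is given to the encoder only;
\item $\Td$, taking at most $2^{n\Rd}$ values, is given to the decoder only.
\end{itemize}
The helper is \emph{message oblivious} if these depend on $\bZ$ alone. The
input $X_k$ is a function of $(M,\Tc,\Te)$ or, with feedback, of
$(M,\Tc,\Te,Y^{k-1})$. The decoder's guess $\hat M$ is a function of
$(\bY,\Tc,\Td)$. All mappings are measurable. We assume throughout that
\begin{equation}\label{eq:standing}
 \Rc+\Ren>0,
\end{equation}
and we write $\Rs\triangleq\Rc+\Ren+\Rd$.

Given $\PP>0$, let $\snr\triangleq\PP/\sigma^2$. The \emph{expected} power
constraint, which is the one in \cite{LWY}, requires
$\E[\|\bX\|^2\mid M=m]\le n\PP$ for each $m$. The \emph{per-block} power
constraint is stricter: it requires $\|\bX\|^2\le n\PP$ for all values of the
encoder's arguments. Capacity is the supremum of the rates at which
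$\Pr[\hat M\ne M]$ can be made to vanish as $n\to\infty$.

\begin{theorem}[No Feedback]\label{thm:main}
Under either power constraint, the capacity with a message-cognizant helper and
no feedback is
\begin{equation}\label{eq:C}
 C=\Rs+\max_{0\le r\le \Rc+\Ren}\bigl\{g(\snr,r)-(r-\Rc)^+\bigr\}.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:ach} for the direct part and Section~\ref{sec:conv} for
the converse.
\end{proof}

Setting $\Ren=\Rd=0$ recovers the formula of \cite[Theorem~1]{LWY}. In
\eqref{eq:C}, $r$ is the help rate spent on aligning the input with the noise,
and the part of it that the common link cannot carry is subtracted. The main
difficulty is to show that no encoder can avoid this loss. We do so with an
inequality (Lemma~\ref{lem:key}) that bounds from below what the output reveals
about an input that is positively correlated with the noise.

\begin{corollary}[Help to the Encoder Only]\label{cor:enc}
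Let $\Rc=\Rd=0$ and $\Ren=\Rh>0$, and define
\begin{equation}
 \rho_\star=\frac{\sqrt{(1+\snr)^2+12\snr}-(1+\snr)}{6\sqrt{\snr}},
 \qquad r_\star=-\frac12\log(1-\rho_\star^2).
\end{equation}
The capacity with a message-cognizant helper and no feedback is
\begin{equation}\label{eq:enc}
 C=\begin{cases}
  g(\snr,\Rh), & \Rh\le r_\star,\\
  g(\snr,r_\star)+\Rh-r_\star, & \Rh\ge r_\star.
 \end{cases}
\end{equation}
It exceeds the message-oblivious capacity $\frac12\log(1+\snr)+\Rh$ by a
positive amount that is at most $\frac12\log\frac{32}{27}$. This largest gain
is attained when $\snr=1$ and $\Rh\ge\frac12\log\frac98$.
\end{corollary}
\begin{proof}
With $\rho=\sqrt{1-2^{-2r}}$,
\begin{equation*}
 g(\snr,r)-r=\frac12\log\Bigl[(1-\rho^2)\bigl(1+\snr+2\sqrt{\snr}\,\rho\bigr)\Bigr].
\end{equation*}
The bracket has derivative $2(\sqrt{\snr}-(1+\snr)\rho-3\sqrt{\snr}\rho^2)$,
which is positive on $[0,\rho_\star)$ and negative on $(\rho_\star,1]$. This
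gives \eqref{eq:enc} and the positivity of the gain. Since
$2\sqrt{\snr}\le1+\snr$, the bracket is at most
$(1+\snr)(1-\rho^2)(1+\rho)\le\frac{32}{27}(1+\snr)$, with equality for
$\snr=1$ and $\rho=1/3$.
\end{proof}

Feedback removes the loss in \eqref{eq:C}, because it makes the encoder's
private link as good as a common one.

\begin{theorem}[Feedback]\label{thm:fb}
Under either power constraint, the capacity with noiseless feedback is
\begin{equation}\label{eq:Cfb}
 C_{\mathrm{fb}}=\Rs+g(\snr,\Rc+\Ren),
\end{equation}
whether the helper is message cognizant or message oblivious.
\end{theorem}
\begin{proof}
Section~\ref{sec:conv} proves the converse for a cognizant helper, and
Section~\ref{sec:fb} the direct part for an oblivious one.
\end{proof}

For $\Ren=\Rd=0$ this is due to \cite{LWY}. Since $g$ is strictly increasing in
$r$, we have $C_{\mathrm{fb}}>C$ if and only if $\Ren>0$. For example, let
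$\snr=1$, with one bit of help per channel use to the encoder only. The
capacity is $1.5$ bits with an oblivious helper, about $1.62$ bits with a
cognizant one, and about $1.95$ bits with feedback.

Our last result sharpens both theorems, also in the case $\Ren=\Rd=0$ of
\cite{LWY}. Regard $\Ren$ and $\Rd$ as fixed, and let $\Gamma(\snr,\Rc)$ denote
the right-hand side of \eqref{eq:C} when there is no feedback and that of
\eqref{eq:Cfb} when there is. In both cases $\Gamma$ is continuous, is strictly
increasing in $\snr$, tends to $\Rs$ as $\snr\downarrow0$, and satisfies
\begin{equation}\label{eq:slope}
 \Gamma(\snr,\Rc+\Delta)\ge\Gamma(\snr,\Rc)+\Delta,\qquad\Delta\ge0.
\end{equation}
Let
\begin{equation}
 \kappa(s)\triangleq\frac12\Bigl(\frac{s}{\sigma^2}-1\Bigr)\log e
 -\frac12\log\frac{s}{\sigma^2}
\end{equation}
be the relative entropy of $\mathcal N(0,s)$ with respect to
$\mathcal N(0,\sigma^2)$, and let
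\begin{equation}\label{eq:G}
 G(R)\triangleq\min\bigl\{\kappa(s)+\Delta\colon
 s>0,\ \Delta\ge0,\ \Gamma(\PP/s,\Rc+\Delta)\ge R\bigr\}.
\end{equation}
The feasible set is nonempty and closed in $(0,\infty)\times[0,\infty)$. The
objective has compact sublevel sets and vanishes only at $(\sigma^2,0)$. So the
minimum is attained, and $G(R)>0$ whenever $R>\Gamma(\snr,\Rc)$.

\begin{theorem}[Exponents]\label{thm:exp}
Consider a cognizant helper without feedback, or either kind of helper with
feedback. Let $\epsilon_n(R)$ be the infimum of $\Pr[\hat M\ne M]$ over the
rate-$R$ schemes of blocklength $n$ that obey the per-block power constraint.
\begin{enumerate}
\item[(a)] If $\Rs<R<\Gamma(\snr,\Rc)$, and $s_R>\sigma^2$ is the unique
solution of $\Gamma(\PP/s_R,\Rc)=R$, then
\begin{equation}
 \lim_{n\to\infty}-\frac1n\log\epsilon_n(R)=\kappa(s_R).
\end{equation}
If $0<R\le\Rs$, the limit is infinite.
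\item[(b)] If $R>\Gamma(\snr,\Rc)$, then $1-\epsilon_n(R)\le2^{-nG(R)}$ for
every $n$, and
\begin{equation}
 \lim_{n\to\infty}-\frac1n\log\bigl(1-\epsilon_n(R)\bigr)=G(R)>0.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:exp}.
\end{proof}

The exponent in (a) is the analog of the weak sphere-packing bound, which
Merhav \cite{Merhav} derived as an upper bound for an oblivious helper. In the
present settings it is attained at every rate below capacity.

\section{Achievability}\label{sec:ach}

\subsection{The Scheme in Outline}

As in \cite{LWY}, each message is assigned about $2^{nr}$ codewords, and the
helper selects one whose correlation with the noise is about
$\sqrt{1-2^{-2r}}$. The decoder can then tell apart about
$2^{n(r+g(\snr,r))}$ codewords. As much of the selected index as possible is
sent over the common link. The rest, of rate $(r-\Rc)^+$, reaches only the
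encoder, and the decoder searches over it as in Gel'fand--Pinsker coding
\cite{GP}.

Whatever rate is left on the three links carries message bits. On the
encoder's link this requires a way of passing bits on to the decoder, which we
describe next. To obtain the best error exponent, we also let the helper try
several codebooks and announce one on which the decoder will succeed. Khina and
Merhav \cite[Section~V-C]{KM} used such a selection among pulse-position
schemes.

\subsection{Relaying in One Channel Use}

The following is a one-sample version of flash helping \cite{LM,Merhav}. Its
modulo arithmetic is that of Tomlinson precoding \cite{Tom}; similar
constructions appear in \cite{LY} and \cite[Section~4]{LWY}.

\begin{lemma}\label{lem:relay}
Let $W\in\{0,\dots,K-1\}$ be known to the helper. With one $K$-valued
description to the encoder and one channel use of energy at most $\PP$, the
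value of $W$ can be made a function of the channel output.
\end{lemma}
\begin{proof}
Let $\delta=\sqrt{\PP}/K$, and let $Z$ be the noise in that channel use. The
helper sends $t=(W-\lfloor Z/\delta\rfloor)\bmod K$, and the encoder transmits
$t\delta$. Then $\lfloor Y/\delta\rfloor=t+\lfloor Z/\delta\rfloor$, which
equals $W$ modulo $K$.
\end{proof}

\subsection{A Spherical Code}

We index the channel uses by $0,1,\dots,n$ and keep the notation
$\bZ=(Z_1,\dots,Z_n)$.

\begin{proposition}\label{prop:ach}
Let $s>0$ and $0<R<\Gamma(\PP/s,\Rc)$, with $\Gamma$ given by \eqref{eq:C}. For
all large $n$ there is a rate-$R$ scheme of blocklength $n+1$, with a cognizant
helper and no feedback, that obeys the per-block constraint and satisfies
\begin{equation}\label{eq:maxerr}
 \max_m\Pr[\hat M\ne m\mid M=m]\le\Pr\bigl[\|\bZ\|^2>ns\bigr]+2^{-n^2/2}.
\end{equation}
\end{proposition}

The direct part of Theorem~\ref{thm:main} follows by taking $s$ slightly larger
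than $\sigma^2$.

\begin{proof}
\emph{Parameters.} Let $\Rc',\Ren',\Rd',\Rs'$ be $\Rc,\Ren,\Rd,\Rs$ multiplied
by $1-\eta$. By continuity and \eqref{eq:standing}, there are $\eta\in(0,1)$
and $0<r\le\Rc'+\Ren'$ such that
\begin{equation*}
 R<\Rs'+g(\PP/s,r)-\ren,\qquad\text{where }\ren=(r-\Rc')^+.
\end{equation*}
Put $\rc=r-\ren$, so that $\rc\le\Rc'$ and $\ren\le\Ren'$. Again by continuity,
there are $r_0\in(0,r)$ and $R_0>0$ with
\begin{equation}\label{eq:params}
 R_0+\ren<r_0+g(\PP/s,r_0),\qquad R_0+\Rs'-r>R.
\end{equation}
Let $\rho=\sqrt{1-2^{-2r_0}}$, and define $\theta,\alpha\in(0,\pi/2)$ by
\begin{equation}
 \cos\theta=\rho,\qquad
 \tan\alpha=\frac{\sqrt{s(1-\rho^2)}}{\sqrt{\PP}+\rho\sqrt s}.
\end{equation}
Then $\sin^2\alpha=s(1-\rho^2)/(\PP+s+2\rho\sqrt{\PP s})$, so
\begin{equation}\label{eq:sines}
 -\log\sin\theta=r_0,\qquad-\log\sin\alpha=r_0+g(\PP/s,r_0).
\end{equation}
If $\|\bx\|^2=n\PP$, $0<\|\bz\|^2\le ns$, and the angle
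$\phi=\angle(\bx,\bz)$ is at most $\theta$, then $\angle(\bx,\bx+\bz)$ is acute
and
\begin{equation}\label{eq:angle}
 \tan\angle(\bx,\bx+\bz)=\frac{\|\bz\|\sin\phi}{\|\bx\|+\|\bz\|\cos\phi}
 \le\tan\alpha,
\end{equation}
because the fraction is nondecreasing in both $\phi$ and $\|\bz\|$.

\emph{Codebooks.} The message is a tuple
$(m_0,m_{\mathrm c},m_{\mathrm e},m_{\mathrm d})$ with components of rates
$R_0$, $\Rc'-\rc$, $\Ren'-\ren$, and $\Rd'$. Here an index of rate $\xi$ takes
$\lceil2^{n\xi}\rceil$ values. By \eqref{eq:params} there are more than
$2^{(n+1)R}$ tuples when $n$ is large, and any surplus is discarded. Let $u$
and $v$ be indices of rates $\rc$ and $\ren$. For $\ell=1,\dots,n^2$, draw all
the codewords $\bx_\ell(m_0,u,v)$ independently and uniformly from the sphere
of radius $\sqrt{n\PP}$ in $\Reals^n$.

Given $m_0$, $\bz\neq\mathbf 0$, and $\ell$, let $(u,v)$ be the first pair, in
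a fixed order, with $\angle(\bx_\ell(m_0,u,v),\bz)\le\theta$. Call $\ell$
\emph{good} for $(m_0,\bz)$ if this pair exists and no codeword
$\bx_\ell(m_0',u,v')$ with $m_0'\ne m_0$ lies within angle $\alpha$ of
$\bx_\ell(m_0,u,v)+\bz$.

\emph{Transmission.} The helper picks the first $\ell$ that is good for
$(m_0,\bZ)$, together with its pair $(u,v)$. If there is none, it uses default
values. It sends $(u,m_{\mathrm c})$ over the common link, $m_{\mathrm d}$ over
the decoder's link, and $v$ over the encoder's link. It also relays
$m_{\mathrm e}$ to the decoder at time $0$ by Lemma~\ref{lem:relay}. If
$\Rc>0$, the index $\ell$ goes over the common link. Otherwise $\Ren>0$, and
$\ell$ is both sent over the encoder's link and relayed along with
$m_{\mathrm e}$. A link of rate zero is not used. A link of rate $\xi>0$
carries at most $4n^4\,2^{n(1-\eta)\xi}$ values, which is permitted for large
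$n$.

At times $1,\dots,n$ the encoder sends $\bx_\ell(m_0,u,v)$, so the per-block
constraint holds. The decoder knows $\ell$, $u$, $m_{\mathrm c}$,
$m_{\mathrm e}$, and $m_{\mathrm d}$ without error. It looks for a codeword
$\bx_\ell(m_0',u,v')$ within angle $\alpha$ of $\bY$ and declares $m_0'$. By
\eqref{eq:angle}, it is correct whenever $0<\|\bZ\|^2\le ns$ and a good $\ell$
exists.

\emph{Probability of error.} A cap of fixed half-angle $\phi\in(0,\pi/2)$
occupies a fraction $2^{n(\log\sin\phi+o(1))}$ of the sphere \cite{Shannon}.
Fix $m_0$, $\bz\ne\mathbf 0$, and $\ell$. By \eqref{eq:sines}, the probability
that no pair $(u,v)$ is found is at most $\exp(-2^{n(r-r_0+o(1))})$. The chosen
pair and its codeword are determined by the codewords of $m_0$, and those of
the other messages are independent of them. Hence the probability that a pair
is found but $\ell$ is not good is at most
\begin{equation*}
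 2^{n(R_0+\ren+\log\sin\alpha+o(1))}.
\end{equation*}
Both bounds are free of $(m_0,\bz)$, and both tend to zero, the second by
\eqref{eq:params} and \eqref{eq:sines}. For large $n$, each $\ell$ is therefore
good with probability at least $1/2$. The codebooks are independent, so none is
good with probability at most $2^{-n^2}$. Averaging over $\bZ$ and summing over
$m_0$, we find a realization of the codebooks for which
\begin{equation*}
 \sum_{m_0}\Pr\bigl[\text{no $\ell$ is good for }(m_0,\bZ)\bigr]
 \le\lceil2^{nR_0}\rceil\,2^{-n^2}\le2^{-n^2/2}.
\end{equation*}
This proves \eqref{eq:maxerr}.
\end{proof}

\section{Converse}\label{sec:conv}

\subsection{What the Output Reveals About the Input}

An input that cancels the noise can depend strongly on the noise and yet be
nearly independent of the output. The next lemma shows that an input that
reinforces the noise cannot. Its right-hand side is a standard lower bound on
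$I(\bX;\bZ)$. The point is that, for $a\ge0$, it also bounds $I(\bX;\bX+\bZ)$.

\begin{lemma}\label{lem:key}
Let $\bX$ take finitely many values in $\Reals^n$, and let $\bZ$ have a bounded
density on $\Reals^n$ and a finite second moment. Their joint law is otherwise
arbitrary. For all $a\ge0$ and $\tau>0$,
\begin{equation}\label{eq:key}
 I(\bX;\bX+\bZ)\ge h(\bZ)-\frac n2\log(2\pi\tau)
 -\frac{\log e}{2\tau}\,\E\|\bZ-a\bX\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bY=\bX+\bZ$, let $p$ be the probability mass function of $\bX$, and let
$q(\cdot|\bx)$ be the density of $\mathcal N(a\bx,\tau I_n)$. Put
$\bar q(\bz)=\sum_{\bx'}p(\bx')q(\bz|\bx')$ and
\begin{equation}
 f(\bx,\by)=\frac a\tau\langle\bx,\by\rangle-\frac{a(1+a)}{2\tau}\|\bx\|^2.
\end{equation}
For all $\bx,\bx',\bz$, and with $\by=\bx+\bz$,
\begin{align}
 f(\bx',\by)-f(\bx,\by)
 &=\frac a\tau\langle\bx'-\bx,\bz\rangle
   -\frac{a^2}{2\tau}\bigl(\|\bx'\|^2-\|\bx\|^2\bigr)
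   -\frac a{2\tau}\|\bx'-\bx\|^2\notag\\
 &=\ln\frac{q(\bz|\bx')}{q(\bz|\bx)}-\frac a{2\tau}\|\bx'-\bx\|^2\notag\\
 &\le\ln\frac{q(\bz|\bx')}{q(\bz|\bx)},\label{eq:pointwise}
\end{align}
where the last step uses $a\ge0$. Consider the conditional probability mass
function
\begin{equation*}
 w(\bx|\by)=\frac{p(\bx)e^{f(\bx,\by)}}{\sum_{\bx'}p(\bx')e^{f(\bx',\by)}}.
\end{equation*}
Relative entropy is nonnegative, so $H(\bX|\bY)\le-\E\log w(\bX|\bY)$. Thus
\begin{align}
 I(\bX;\bY)
 &\ge-\E\log\sum_{\bx'}p(\bx')\,e^{f(\bx',\bY)-f(\bX,\bY)}\\
 &\ge\E\log q(\bZ|\bX)-\E\log\bar q(\bZ)\label{eq:usepoint}\\
 &\ge\E\log q(\bZ|\bX)+h(\bZ),\label{eq:usedensity}
\end{align}
where \eqref{eq:usepoint} follows from \eqref{eq:pointwise}, and
\eqref{eq:usedensity} holds because $\bar q$ is a probability density. All the
expectations are finite, since the integrands grow at most quadratically in
$\bZ$. Writing out $q$ gives \eqref{eq:key}.
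\end{proof}

\subsection{A Bound on the Probability of Correct Decoding}

All our converse statements follow from one bound. Its proof conditions on
successful decoding, a device used for strong converses by Gu and Effros
\cite{GE} and by Tyagi and Watanabe \cite{TW}. The entropy calculation follows
that of \cite{LWY}, except for an additional term, which Lemma~\ref{lem:key}
controls.

\begin{proposition}\label{prop:conv}
Every rate-$R$ scheme of blocklength $n$ with a cognizant helper, whatever its
power, satisfies
\begin{equation}\label{eq:conv}
 \Pr\bigl[\hat M=M,\ \|\bX\|^2\le n\PP\bigr]\le2^{-nG(R)}.
\end{equation}
Here $G$ is computed from \eqref{eq:C} if there is no feedback and from
\eqref{eq:Cfb} if there is.
\end{proposition}
\begin{proof}
Let $\mathcal E$ be the event in \eqref{eq:conv}. It is determined by
$(M,\bZ)$. We may assume that its probability is positive, and we write that
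probability as $2^{-n\gamma}$. \emph{For the rest of the proof, all
expectations and information quantities are computed under the conditional law
given $\mathcal E$.} Let $T=(\Tc,\Te)$.

Fix a value of $(M,T)$ of positive probability. Given this value, $\bZ$ has a
bounded density and a finite second moment, and $X_k$ is a function of
$Z^{k-1}$. For any real $b$, the map $\bZ\mapsto\bZ+b\bX$ thus shifts each
coordinate by a function of the earlier ones. It is a bijection, and by
Fubini's theorem it preserves Lebesgue measure. Hence $\bZ+b\bX$ also has a
bounded density, its second moment is finite because $\|\bX\|^2\le n\PP$, and
\begin{equation}\label{eq:shear}
 h(\bZ+b\bX|M,T)=h(\bZ|M,T),\qquad b\in\Reals.
\end{equation}
In particular, all the differential entropies below are finite.

\emph{The cost of conditioning.} Define $s=\frac1n\E\|\bZ\|^2>0$ and
\begin{equation}\label{eq:Deltas}
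 n\Delta_1=\log|\M|-H(M),\qquad
 n\Delta_2=\frac n2\log(2\pi es)-h(\bZ|M).
\end{equation}
Both $\Delta_1$ and $\Delta_2$ are nonnegative. The relative entropy of the
conditional law of $(M,\bZ)$ with respect to its original law is $n\gamma$, so
\begin{align}
 n\gamma&=\log|\M|-H(M)-h(\bZ|M)+\frac n2\log(2\pi\sigma^2)
 +\frac{ns}{2\sigma^2}\log e\notag\\
 &=n\bigl(\kappa(s)+\Delta_1+\Delta_2\bigr).\label{eq:gamma}
\end{align}

\emph{The correlation between input and noise.} Put
\begin{equation}
 \rho=\frac{(\E\langle\bX,\bZ\rangle)^+}{n\sqrt{\PP s}}\in[0,1],
 \qquad a=\rho\sqrt{s/\PP}.
\end{equation}
Expanding the squares and using $\E\|\bX\|^2\le n\PP$ gives
\begin{equation}\label{eq:moments}
 \E\|\bZ-a\bX\|^2\le ns(1-\rho^2),\qquad
 \E\|\bY\|^2\le n\bigl(\PP+s+2\rho\sqrt{\PP s}\bigr).
\end{equation}
Since $\bZ-a\bX$ has a density, $\rho<1$. Let $r=-\frac12\log(1-\rho^2)$. The
Gaussian law maximizes entropy for a given second moment, so
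\eqref{eq:moments} and \eqref{eq:shear} (with $b=-a$) yield
\begin{align}
 h(\bY)&\le\frac n2\log(2\pi es)+n\,g(\PP/s,r),\label{eq:hY}\\
 h(\bZ|M,T)&\le\frac n2\log(2\pi es)-nr.\label{eq:hZ}
\end{align}
We also have $h(\bZ|M,T)\ge h(\bZ|M)-n(\Rc+\Ren)$. Together with
\eqref{eq:Deltas} and \eqref{eq:hZ}, this gives
\begin{equation}\label{eq:rrange}
 r\le\Rc+\Delta_2+\Ren.
\end{equation}

\emph{The entropy of the message.} Let $J=I(\Te;\bY|M,\Tc)$. On $\mathcal E$
the message is a function of $(\bY,\Tc,\Td)$, so
\begin{align}
 H(M)&\le I(M;\bY,\Tc)+n\Rd\\
 &\le I(M;\Tc)+h(\bY)-h(\bY|M,\Tc)+n\Rd\\
 &=I(M;\Tc)+h(\bY)-h(\bZ|M,T)-J+n\Rd\label{eq:useshear}\\
 &\le I(M;\Tc)+H(T|M)+h(\bY)-h(\bZ|M)-J+n\Rd\label{eq:useHT}\\
 &\le n\bigl(\Rs+\Delta_2+g(\PP/s,r)\bigr)-J.\label{eq:HM}
\end{align}
Here \eqref{eq:useshear} uses $h(\bY|M,\Tc)=h(\bY|M,T)+J$ and \eqref{eq:shear}
with $b=1$; \eqref{eq:useHT} uses $I(\bZ;T|M)\le H(T|M)$; and \eqref{eq:HM}
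uses \eqref{eq:Deltas}, \eqref{eq:hY}, and
\begin{equation*}
 I(M;\Tc)+H(T|M)=H(\Tc)+H(\Te|M,\Tc)\le n(\Rc+\Ren).
\end{equation*}

We claim that
\begin{equation}\label{eq:claim}
 H(M)\le n\,\Gamma(\PP/s,\Rc+\Delta_2).
\end{equation}
With feedback, this follows from \eqref{eq:HM}, \eqref{eq:rrange}, and
$J\ge0$. Without feedback, $\bX$ is a function of $(M,\Tc,\Te)$, and in
particular takes finitely many values. We apply Lemma~\ref{lem:key} given each
value of $(M,\Tc)$, always with the above $a$ and with $\tau=s(1-\rho^2)$.
Averaging and using \eqref{eq:moments},
\begin{align}
 J&\ge I(\bX;\bY|M,\Tc)\notag\\
 &\ge h(\bZ|M,\Tc)-\frac n2\log\bigl(2\pi es(1-\rho^2)\bigr)\notag\\
 &\ge h(\bZ|M)-n\Rc-\frac n2\log(2\pi es)+nr\notag\\
 &=n(r-\Rc-\Delta_2).
\end{align}
As $J$ is also nonnegative, $J\ge n(r-\Rc-\Delta_2)^+$. Substituting this in
\eqref{eq:HM} and recalling \eqref{eq:rrange} proves \eqref{eq:claim}.

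By \eqref{eq:Deltas}, \eqref{eq:claim}, and \eqref{eq:slope},
\begin{equation}
 R\le\Delta_1+\Gamma(\PP/s,\Rc+\Delta_2)
 \le\Gamma(\PP/s,\Rc+\Delta_1+\Delta_2).
\end{equation}
The pair $(s,\Delta_1+\Delta_2)$ is therefore feasible in \eqref{eq:G}, and
\eqref{eq:gamma} shows that $\gamma\ge G(R)$.
\end{proof}

It suffices to prove the converses of Theorems~\ref{thm:main} and~\ref{thm:fb}
under the expected power constraint. Let $R>\Gamma(\snr,\Rc)$, and choose
$\PP'>\PP$ with $R>\Gamma(\PP'/\sigma^2,\Rc)$. Let $G'$ be \eqref{eq:G} with
$\PP'$ in place of $\PP$, so that $G'(R)>0$. Markov's inequality and
Proposition~\ref{prop:conv}, applied with $\PP'$, give
\begin{equation}
 \Pr[\hat M=M]\le\Pr\bigl[\|\bX\|^2>n\PP'\bigr]+2^{-nG'(R)}
 \le\frac{\PP}{\PP'}+2^{-nG'(R)}.
\end{equation}
The right-hand side tends to $\PP/\PP'<1$, so $R$ is not achievable.

\section{A Feedback Scheme That Makes Private Help Common}\label{sec:fb}

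The scheme uses the feedback twice. The first use, which is taken from
\cite[Section~4]{LWY}, replaces the message by a function of a noise sample,
which even an oblivious helper knows. The second use lets the encoder read a
symbol that the helper relays to the decoder, so that both terminals learn it
for the price of one private description.

\begin{proposition}\label{prop:fb}
Let $s>0$ and $0<R<\Rs+g(\PP/s,\Rc+\Ren)$. For all large $n$ there is a
rate-$R$ feedback scheme of blocklength $n+3$, with an oblivious helper, that
obeys the per-block constraint and satisfies \eqref{eq:maxerr}.
\end{proposition}
\begin{proof}
Index the channel uses by $-2,-1,0,\dots,n$, and pick $\tilde R$ with
$R<\tilde R<\Rs+g(\PP/s,\Rc+\Ren)$. Proposition~\ref{prop:ach}, applied to the
link rates $(\Rc+\Ren,0,\Rd)$, provides a rate-$\tilde R$ \emph{inner} scheme
for the times $0,\dots,n$. Let $\{0,\dots,K-1\}$ be its message set. For large
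$n$ we have $K\ge2^{(n+3)R}$, so we may take $\M$ to be a subset of it. Write
the inner common description as a pair $(W_1,W_2)$ whose components take
$\lceil2^{(n+1)\Rc}\rceil$ and $\lceil2^{(n+1)\Ren}\rceil$ values. For large
$n$ these numbers are at most $2^{(n+3)\Rc}$ and $2^{(n+3)\Ren}$.

Let $\delta=\sqrt{\PP}/K$ and
\begin{equation}
 M'=\lfloor Z_{-2}/\delta\rfloor\bmod K.
\end{equation}
The helper computes the inner descriptions for the message $M'$ and the noise
$Z_0,\dots,Z_n$. It sends $W_1$ over the common link and the inner decoder's
private description over the decoder's link. It uses the encoder's link to
relay $W_2$ at time $-1$ as in Lemma~\ref{lem:relay}. None of this depends on
$M$.

At time $-2$ the encoder sends $M\delta$. From the fed-back $Y_{-2}$ it
computes $Z_{-2}$ and hence $M'$. After time $-1$, both terminals obtain $W_2$
from $Y_{-1}$. They then run the inner scheme to convey $M'$. Since
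\begin{equation}
 M=\bigl(\lfloor Y_{-2}/\delta\rfloor-M'\bigr)\bmod K,
\end{equation}
the decoder recovers $M$ whenever it recovers $M'$. The bound
\eqref{eq:maxerr} holds for every inner message, and $M'$ is independent of
$Z_0,\dots,Z_n$, so the bound carries over. Each of the two added inputs has
energy at most $\PP$.
\end{proof}

Taking $s$ slightly larger than $\sigma^2$ proves the direct part of
Theorem~\ref{thm:fb}.

\section{The Exponents}\label{sec:exp}

We now prove Theorem~\ref{thm:exp}. Let $\Pr_s$ denote probability when the
noise variance is $s$ instead of $\sigma^2$. The data-processing inequality for
relative entropy shows that, at blocklength $n$, every event $\mathcal A$
determined by $(M,\bZ)$ satisfies
\begin{equation}\label{eq:change}
 {\Pr}_s[\mathcal A]\,\log\frac1{\Pr[\mathcal A]}\le n\kappa(s)+1.
\end{equation}
A scheme that obeys the per-block constraint does so for every noise variance.

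\subsection{Below Capacity}

Let $s>\sigma^2$ satisfy $\Gamma(\PP/s,\Rc)>R$. The Chernoff bound gives
$\Pr[\|\bZ\|^2>ns]\le2^{-n\kappa(s)}$, so Proposition~\ref{prop:ach} or, with
feedback, Proposition~\ref{prop:fb} yields
\begin{equation}
 \liminf_{n\to\infty}-\frac1n\log\epsilon_n(R)\ge\kappa(s).
\end{equation}
If $R\le\Rs$, every $s>\sigma^2$ qualifies, and the limit is infinite.
Otherwise we let $s\uparrow s_R$.

For the reverse inequality we argue as in \cite{Merhav}. Let $s>s_R$, so that
$R>\Gamma(\PP/s,\Rc)$. Proposition~\ref{prop:conv}, applied to the channel of
noise variance $s$, shows that $\Pr_s[\hat M\ne M]\to1$ uniformly over the
rate-$R$ schemes that obey the per-block constraint. By \eqref{eq:change} with
$\mathcal A=\{\hat M\ne M\}$,
\begin{equation}
 \limsup_{n\to\infty}-\frac1n\log\epsilon_n(R)\le\kappa(s).
\end{equation}
Letting $s\downarrow s_R$ proves (a).

\subsection{Above Capacity}

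The bound $1-\epsilon_n(R)\le2^{-nG(R)}$ is Proposition~\ref{prop:conv}. To
match it, we design a scheme for a better channel, as Dueck and K\"orner
\cite{DK} did for discrete channels without help. We also grant the scheme
additional common help, which the terminals then guess.

Let $(s,\Delta)$ attain the minimum in \eqref{eq:G}, and let $\Delta'>\Delta$.
By \eqref{eq:slope}, $R<\Gamma(\PP/s,\Rc+\Delta')$. The direct part of
Theorem~\ref{thm:main} or Theorem~\ref{thm:fb} thus provides rate-$R$ schemes
with link rates $(\Rc+\Delta',\Ren,\Rd)$ that obey the per-block constraint and
have $\Pr_s[\hat M=M]\to1$. By \eqref{eq:change}, on the true channel they
satisfy
\begin{equation}
 \Pr[\hat M=M]\ge2^{-n(\kappa(s)+o(1))}.
\end{equation}
Write the common description of such a scheme as $(T',T'')$, where $T'$ takes
at most $\lfloor2^{n\Rc}\rfloor$ values and $T''$ at most
$\lceil2^{n\Delta'+1}\rceil$. For some value $t''$,
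\begin{equation}\label{eq:guess}
 \Pr[\hat M=M,\ T''=t'']\ge2^{-n(\kappa(s)+\Delta'+o(1))}.
\end{equation}
Now let the helper withhold $T''$, and let both terminals use $t''$ in its
place. The new scheme has link rates $(\Rc,\Ren,\Rd)$ and obeys the per-block
constraint, and its helper is oblivious if the original one was. It decodes
correctly on the event in \eqref{eq:guess}. Hence
\begin{equation}
 \limsup_{n\to\infty}-\frac1n\log\bigl(1-\epsilon_n(R)\bigr)
 \le\kappa(s)+\Delta'.
\end{equation}
Letting $\Delta'\downarrow\Delta$ proves (b).

\end{document}
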